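\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ADL}{\ensuremath{\mathrm{ADL}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\id}{\ensuremath{\mathtt{id}}}
\newcommand{\coin}{\ensuremath{\mathit{Coin}}}
\newcommand{\ite}[3]{(#1\,?\,#2:#3)}
\newcommand{\cond}[3]{[#3](#1\mid #2)}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Tr}{\mathrm{Tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\title{Learning Aleatoric Belief Models to Relative Error\\ from Complex Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleatoric description logic evaluates a formula as the chance of winning a game of dice, and was proposed as a logic in which agents learn from complex observations.
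This paper shows that an entire belief model can be learnt in this way.
The learner chooses formulas, which may use a fair coin, and is told the outcome of one play of each.
Suppose the unknown model has at most $n$ individuals, and every nonzero probability on its dice is at least $\gamma$.
After at most $n-1$ counterexamples the learner holds, with high probability, a model with at most $n$ individuals that predicts every formula of weight at most $W$ to relative error $\varepsilon$.
This includes formulas conditioned on exponentially unlikely events.
The time is polynomial in $n$, $W$, $1/\gamma$ and $1/\varepsilon$, and no rank or separation assumption is made.
Weight is linear in length for \ALC\ concepts, and polynomial when conditions are nested to logarithmic depth.
Random examples may replace counterexamples, giving a probably approximately correct learner.
If RSA is secure against polynomial-size circuits, the dependence on $1/\gamma$ cannot be made polylogarithmic.
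Finally, if observations may share subformulas, finite models with rational dice can be identified exactly, up to logical equivalence, in polynomial time.
\end{abstract}

\section{Introduction}

A description logic \cite{dl} is only as useful as the knowledge that is written in it, and probabilistic knowledge is particularly hard to write by hand.
The aleatoric description logic (\ADL) of French and Smoker \cite{adl} was designed with this in mind.
Each possible individual owns a bag of dice, with one die for every concept and every role, and a formula describes a game played with these dice.
An agent who hears how a game turned out may revise their beliefs by Bayesian conditioning.
The updates in \cite{adl} adjust one die at a time in a model that is already given, and they come with no guarantee that the agent's beliefs approach the truth.

This paper asks whether the model itself can be learnt.
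The learner is not shown the individuals, the roles that connect them, or any probability.
It may name a formula and be told whether one play of that formula was won.
From these single bits it must build a belief model that answers further queries correctly.

The difficulty lies in the operator that sets \ADL\ apart, which is marginalisation.
A doctor may want the chance that a contact carries a virus, given a long and unusual history of symptoms.
The history may be exponentially unlikely, so two models can agree on the chances of all unconditioned events to many decimal places and still give opposite answers.
Guarantees of additive error, or of total variation distance, say nothing about such a query.
Even the quantifier of \ALC\ has to tell a tiny probability from zero.
The appropriate standard is \emph{relative} error.

The main result, Theorem~\ref{thm:main}, meets this standard for all the operators of \ADL.
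It assumes that the model has at most $n$ individuals, that the nonzero probabilities on single dice are at least $\gamma$, and that observations may use a fair coin.
The learner maintains a belief model with at most $n$ individuals and changes it at most $n-1$ times.
Its time is polynomial in $n$, $1/\gamma$, the inverse accuracy and confidence parameters, and the number and \emph{weight} of the formulas it is asked about.
Weight is essentially length, with the condition of each marginalisation other than a quantifier counted twice.
Different individuals may be arbitrarily hard to tell apart.

Three ideas are combined.
First, marginalisation lets the learner hold on to an individual that it cannot name, although its observations are independent plays.
Second, every formula is a sum of conjunctive formulas, called traces, and the probability of a trace can be measured to relative error by gradually hardening its literals.
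Third, the learner's own imperfect model guides the search for a trace that separates two individuals it has confused.
If the guidance is bad, this leads to an inconsistency that the learner can verify, and the search restarts on a shallower formula with no loss of precision.

Two further results locate the limits of the theorem.
Under a standard cryptographic assumption, no learner is polynomial in $\log(1/\gamma)$ (Theorem~\ref{thm:hard}).
If observations may share subformulas and the dice are rational, then this obstacle and the dependence on weight both disappear (Theorem~\ref{thm:exact}).

\section{Aleatoric description logic}

This section recalls the logic of \cite{adl} and sets out the learning problem.

\subsection{Syntax}

Fix a finite signature of atomic concepts $A$ and roles $\rho$, including the identity role $\id$. Formulas are given by
$$\alpha\ ::=\ \top\ \mid\ \bot\ \mid\ A\ \mid\ \ite{\alpha}{\alpha}{\alpha}\ \mid\ \cond{\alpha}{\alpha}{\rho}.$$
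In a \emph{marginalisation} $\cond{\alpha}{\eta}{\rho}$, the formula $\eta$ is the \emph{condition}.
A marginalisation $\cond{\bot}{\eta}{\rho}$ is called a \emph{guard}.
The usual abbreviations are
$$\lnot\alpha=\ite{\alpha}{\bot}{\top},\quad
\alpha\sqcap\beta=\ite{\alpha}{\beta}{\bot},\quad
\alpha\sqcup\beta=\ite{\alpha}{\top}{\beta},$$
$$E_\rho\alpha=\cond{\alpha}{\top}{\rho},\qquad
\exists\rho.\eta=\lnot\cond{\bot}{\eta}{\rho}.$$
The \emph{length} $|\alpha|$ is the number of nodes in the syntax tree, and the \emph{depth} is the nesting depth of marginalisations.

\begin{definition}
The \emph{weight} of $\top$, $\bot$ or $A$ is $1$, and
\begin{align*}
w(\ite{\alpha}{\beta}{\beta'})&=1+w(\alpha)+w(\beta)+w(\beta'),\\
w(\cond{\bot}{\eta}{\rho})&=2+w(\eta),\\
w(\cond{\alpha}{\eta}{\rho})&=2+w(\alpha)+2w(\eta)\quad\text{if }\alpha\neq\bot.
\end{align*}
\end{definition}

If no node of $\alpha$ lies inside the conditions of more than $c$ marginalisations other than guards, then $|\alpha|\le w(\alpha)\le 2^{c+1}|\alpha|$.
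Concepts of \ALC\ have $c=0$, whatever their depth.

\subsection{Probabilistic Semantics}

\begin{definition}
An \emph{aleatoric belief model} $\B$ has a set $I$ of individuals, a number $\ell(x,A)\in[0,1]$ for each $x\in I$ and concept $A$, and a probability distribution $\rho(x,\cdot)$ on $I$ for each $x\in I$ and role $\rho$.
It is required that $\id(x,y)>0$ implies $\id(y,\cdot)=\id(x,\cdot)$.
Formulas take the values $\B_x(\top)=1$, $\B_x(\bot)=0$, $\B_x(A)=\ell(x,A)$ and
\begin{align*}
\B_x(\ite{\alpha}{\beta}{\beta'})&=\B_x(\alpha)\B_x(\beta)+(1-\B_x(\alpha))\B_x(\beta'),\\
\B_x(\cond{\alpha}{\eta}{\rho})&=\frac{\sum_y\rho(x,y)\B_y(\alpha)\B_y(\eta)}{\sum_y\rho(x,y)\B_y(\eta)},
\end{align*}
where the quotient is $1$ if its denominator is $0$. A \emph{pointed} model $\B_i$ has a distinguished individual $i$.
\end{definition}

An individual $y$ is a \emph{successor} of $x$ if $\rho(x,y)>0$ for some $\rho$. For $C\subseteq I$, write $\rho(x,C)=\sum_{y\in C}\rho(x,y)$.

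It is convenient to avoid subtraction.
A \emph{signed formula} $\alpha^\sigma$ is a formula with a sign, where $\alpha^+$ is read as $\alpha$ and $\alpha^-$ as $\lnot\alpha$.
Its weight and depth are those of $\alpha$, and its \emph{signed subformulas} are the subformulas of $\alpha$ with either sign. Then
\begin{align}
\B_x(\ite{\alpha}{\beta}{\beta'}^\sigma)&=\B_x(\alpha^+)\B_x(\beta^\sigma)+\B_x(\alpha^-)\B_x(\beta'^\sigma),\label{eq:ite}\\
\B_x(\cond{\alpha}{\eta}{\rho}^\sigma)&=\B_x(E_\rho(\alpha^\sigma\sqcap\eta))\,/\,\B_x(E_\rho\eta),\label{eq:marg}
\end{align}
where a zero denominator gives $1$ for $\sigma=+$ and $0$ for $\sigma=-$.

\begin{definition}
For $0<\gamma\le 1/2$, a model is \emph{$\gamma$-bounded} if each of the numbers $\ell(x,A)$, $1-\ell(x,A)$ and $\rho(x,y)$ is either $0$ or at least $\gamma$.
\end{definition}

For example, this holds if every die has at most $1/\gamma$ equally likely faces.
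Induction on (\ref{eq:ite}) and (\ref{eq:marg}) shows that in such a model
\begin{equation}\label{eq:small}
\B_x(\alpha^\sigma)=0\quad\text{or}\quad\B_x(\alpha^\sigma)\ge\gamma^{|\alpha|}.
\end{equation}

\subsection{Observations and relative error}

An \emph{observation} of an unknown pointed model $\B_i$ consists of writing down a formula $\alpha$ and receiving one bit, which is $1$ with probability $\B_i(\alpha)$, independently of the past.
The cost of an observation is the length of its formula. It is not the number of rolls that rejection sampling would need to play the game.
Throughout the paper the signature contains a concept $\coin$ that has value $1/2$ at every individual.
This is the fair coin that \cite{adl} introduces by a terminological axiom, and it can be added to any model.

\begin{definition}
For $a,b\ge0$, let $D(a,b)$ be the least $d\in[0,1]$ with $b\ge(1-d)a$. The \emph{relative error} is $\Delta(a,b)=\max(D(a,b),D(b,a))$.
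A pointed model $\Hy_j$ is \emph{$\varepsilon$-accurate} on $\alpha$ if $\Delta(\B_i(\alpha^\sigma),\Hy_j(\alpha^\sigma))\le\varepsilon$ for both signs $\sigma$.
\end{definition}

Thus $\Delta(a,b)=|a-b|/\max(a,b)$, with $\Delta(0,0)=0$. For $\varepsilon<1$, an accurate model predicts the values $0$ and $1$ exactly.

\begin{lemma}\label{lem:D}
The following hold for non-negative numbers.
\begin{enumerate}
\item $D(a,c)\le D(a,b)+D(b,c)$ and $D(aa',bb')\le D(a,b)+D(a',b')$.
\item If $a=\sum_ja_j>0$, then $D(a,\sum_jb_j)\le\sum_j(a_j/a)D(a_j,b_j)$.
\item Let $q=a/c$ and $\hat q=\hat a/\hat c$, where $a\le c$, $\hat a\le\hat c$, and $0/0$ has a fixed value in $\{0,1\}$. Then $D(q,\hat q)\le D(a,\hat a)+D(\hat c,c)$.
Also $D(\mathbf 1_{c=0},\mathbf 1_{\hat c=0})\le D(\hat c,c)$ and $D(\mathbf 1_{c>0},\mathbf 1_{\hat c>0})\le D(c,\hat c)$.
\item Let $f=a^+b+a^-c$ and $\hat f=\hat a^+\hat b+\hat a^-\hat c$, where $a^++a^-=\hat a^++\hat a^-=1$. Let $\tau$ be $+$ if $\hat b\ge\hat c$, and $-$ otherwise. Then
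$$D(f,\hat f)\le D(b,\hat b)+D(c,\hat c)+D(a^\tau,\hat a^\tau),$$
and the same holds, with the same $\tau$, when the arguments of every $D$ are exchanged.
\end{enumerate}
Consequently the inequalities hold for $\Delta$, with the average in (2) replaced by a maximum.
\end{lemma}
\begin{proof}
Parts (1) and (2) follow by multiplying and adding the defining inequalities.
In (3), the case $c,\hat c>0$ follows by multiplication, and $c=\hat c=0$ gives $q=\hat q$.
If $c=0<\hat c$ then $D(\hat c,c)=1$.
If $\hat c=0<c$ then $\hat a=0$, so either $D(a,\hat a)=1$ or $q=0$.
In each inequality for indicators, the left side is nonzero only when the right side is $1$.

For (4), pass through $f'=a^+\hat b+a^-\hat c$.
Parts (1) and (2) give $D(f,f')\le D(b,\hat b)+D(c,\hat c)$.
Since $f'=\min(\hat b,\hat c)+|\hat b-\hat c|\,a^\tau$, and $\hat f$ is the same expression in $\hat a^\tau$, they also give $D(f',\hat f)\le D(a^\tau,\hat a^\tau)$.
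The other direction passes through the same $f'$.
\end{proof}

\subsection{Example}

Suppose a patient's contact (role $\mathtt c$) is equally likely to be Ada, who alone has a virus ($V$), or Ben.
Each of them heads a chain of $k$ further contacts, and only the last person in each chain has a fever ($F$).
Each link of Ada's chain is followed with probability $1/2$, and each link of Ben's with probability $1/3$. Otherwise the contact is an isolated person with no symptoms.
The model is $\frac13$-bounded, and the query $\cond{V}{E_{\mathtt c}\cdots E_{\mathtt c}F}{\mathtt c}$, with $k$ copies of $E_{\mathtt c}$, has weight $O(k)$ and value
$$\frac{2^{-k}}{2^{-k}+3^{-k}}.$$
Exchanging the two chains moves this value from nearly $1$ to nearly $0$.
Yet a formula of length $s$ whose conditions are all $\top$ meets a fever with probability at most $s2^{-k}$ in either model, so its value moves by at most $2s2^{-k}$.
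The learner has to get these small probabilities right in proportion to their size.

\section{Experiments on individuals}

This section shows what observations made at $i$ can reveal about the other individuals.

\subsection{Holding a bag of dice}

Consider an agent who holds a collection of bags. Each bag has an owner in $I$, whose identity is hidden, and at first there is one bag, owned by $i$.
Two moves are available at a bag with owner $x$.
\begin{itemize}
\item \emph{Play} $\alpha$: receive a fresh bit that is $1$ with probability $\B_x(\alpha)$.
\item \emph{Draw} along $\rho$ given $\eta$: play $\exists\rho.\eta$ and, if the result is $1$, receive a new bag whose owner is $y$ with probability proportional to $\rho(x,y)\B_y(\eta)$.
\end{itemize}
Bags keep their owners and may be used any number of times.

\begin{lemma}\label{lem:bags}
An algorithm that uses bags, with formulas of total length $N$, can be simulated in polynomial time with at most $N$ observations, each of length $O(N^2)$. The distribution of everything the algorithm sees is unchanged.
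\end{lemma}
\begin{proof}
The simulation only records the tree of bags and the outcomes so far.
For a bag $u$, let $\varphi_u$ be the conjunction of $\alpha$ or $\lnot\alpha$ for each play at $u$, according to its outcome, and of $\cond{\varphi_v}{\eta}{\rho}$ for each bag $v$ drawn from $u$ along $\rho$ given $\eta$.
By induction from the leaves, $\B_x(\varphi_u)$ is the likelihood of the outcomes at and below $u$ when $u$ has owner $x$.
(If a recorded draw is impossible at $x$, the conjunct $\exists\rho.\eta$ makes this zero.)

The joint probability of the owners and the record is a product of one factor for each play, one for each draw, and a factor for the algorithm's choices that does not involve the owners.
Hence, given the record, the owners along a branch $u_0,\dots,u_k$ form a Markov chain starting at $i$.
If $u_j$ was drawn along $\rho_j$ given $\eta_j$, its $j$th transition is proportional to $\rho_j(x,y)\B_y(\eta_j\sqcap\varphi_{u_j})$.
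So the conditional probability that a new play of $\alpha$ at $u_k$ gives $1$ is the value at $i$ of
$$[\rho_1]\Bigl(\cdots[\rho_k]\bigl(\alpha\mid\eta_k\sqcap\varphi_{u_k}\bigr)\cdots\Bigm|\eta_1\sqcap\varphi_{u_1}\Bigr).$$
One observation of this formula simulates the play.
\end{proof}

The device of resampling a successor, conditioned on what is already known about it, comes from the translation of \ALC\ in \cite{adl}.
From now on algorithms are described with bags, and a bag is referred to by its owner.

\subsection{Traces}

\begin{definition}
A \emph{literal} is a constant, an atomic concept or a guard, with either sign. \emph{Traces} are given by
$$T\ ::=\ L\ \mid\ T\sqcap T\ \mid\ \langle\rho,\eta\rangle T,\qquad\text{where}\quad\langle\rho,\eta\rangle T=\exists\rho.\eta\sqcap\cond{T}{\eta}{\rho},$$
$L$ is a literal and $\eta$ is any formula.
The \emph{subtraces} of $T$ are the traces used in this construction, including $T$.
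The \emph{conditions} of $T$ are these formulas $\eta$, together with the conditions of the guards used as literals.

Each signed formula has a multiset of traces. For a literal, $\Tr(L)=\{L\}$. Otherwise
\begin{align*}
\Tr(\ite{\alpha}{\beta}{\beta'}^\sigma)&=\{S\sqcap T: S\in\Tr(\alpha^+),\,T\in\Tr(\beta^\sigma)\}\uplus\{S\sqcap T: S\in\Tr(\alpha^-),\,T\in\Tr(\beta'^\sigma)\},\\
\Tr(\cond{\alpha}{\eta}{\rho}^\sigma)&=\{\langle\rho,\eta\rangle T:T\in\Tr(\alpha^\sigma)\},\quad\text{together with }\cond{\bot}{\eta}{\rho}\text{ if }\sigma=+.
\end{align*}
\end{definition}

The value of $\langle\rho,\eta\rangle T$ is the quotient in (\ref{eq:marg}) with default $0$.
It follows from (\ref{eq:ite}) and (\ref{eq:marg}) that in every model
\begin{equation}\label{eq:sum}
\B_x(\psi)=\sum_{T\in\Tr(\psi)}\B_x(T).
\end{equation}
The conditions of $T\in\Tr(\psi)$ are conditions occurring in $\psi$, so they have smaller depth than $\psi$.
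Also $1+w(T)+2w(\eta)\le w(\langle\rho,\eta\rangle T)\le9+w(T)+3w(\eta)$, and induction gives $w(T)\le5w(\psi)$.

\begin{definition}\label{def:sampler}
When $\B_x(\psi)>0$, the \emph{exact sampler} for $\psi$ at $x$ returns a trace as follows.
\begin{itemize}
\item If $\psi$ is a literal, return it.
\item If $\psi=\ite{\alpha}{\beta}{\beta'}^\sigma$, choose one of the two summands in (\ref{eq:ite}) in proportion to its value. Run the sampler at $x$ for each of its two factors, and return the conjunction.
\item If $\psi=\cond{\alpha}{\eta}{\rho}^\sigma$ is not a literal, return $\cond{\bot}{\eta}{\rho}$ if this guard holds at $x$. Otherwise draw $y$ along $\rho$ given $\alpha^\sigma\sqcap\eta$, obtain $T$ from the sampler for $\alpha^\sigma$ at $y$, and return $\langle\rho,\eta\rangle T$.
\end{itemize}
\end{definition}

By induction, each $T\in\Tr(\psi)$ is returned with probability $\B_x(T)/\B_x(\psi)$.
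In the last case, for instance, the factor $\B_y(\alpha^\sigma)$ cancels and leaves $\B_x(E_\rho(T\sqcap\eta))/\B_x(E_\rho(\alpha^\sigma\sqcap\eta))$.
The learner cannot run this sampler, because it does not know the proportions in the second case.
If it could, the next lemma would turn any formula that separates two individuals into a trace that does.

\begin{lemma}\label{lem:sep}
Let $p_T,q_T\ge0$ and $0<t<1/2$, with $\sum_Tq_T<(1-2t)\sum_Tp_T$.
If $T$ is drawn in proportion to $p_T$, then $q_T<(1-t)p_T$ with probability at least $t$.
\end{lemma}
\begin{proof}
The other indices have total probability at most $\sum q_T/((1-t)\sum p_T)<(1-2t)/(1-t)\le1-t$.
\end{proof}

The advantage of traces is that they can be measured, however complicated their conditions are.

\begin{lemma}\label{lem:measure}
In a $\gamma$-bounded model, given a bag $x$ and a trace $T$, one can compute $p$ with $\Delta(p,\B_x(T))\le\xi$, with probability at least $1-\delta$, in time polynomial in $|T|$, $1/\gamma$, $1/\xi$ and $\log(1/\delta)$.
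\end{lemma}
\begin{proof}
The value of a literal is $0$ or at least $\gamma$. By the Chernoff bound, repeated plays estimate it at any bag to any inverse polynomial relative error.

Regard $T$ as built from literals by $\sqcap$ and the operators $\cond{\cdot}{\eta}{\rho}$.
Leaving all conditions untouched, replace each of these literals $L$ by $L\sqcup\coin^k$, where $\coin^k$ is a conjunction of $k$ coins and each occurrence has its own $k$.
The value of the replacement at $y$ is $f_k(y)=2^{-k}+(1-2^{-k})\B_y(L)>0$.
When every $k$ is $0$, the whole formula has value $1$.
When every $k$ is $K$, its value exceeds $\B_x(T)$ by at most $|T|2^{-K}$.
Choose $K$ so that this is below $\xi\gamma^{|T|}/8$.
By (\ref{eq:small}), an estimate of this last value to relative error $\xi/8$ shows whether $\B_x(T)=0$, and otherwise serves as $p$.

Move from the first formula to the last in at most $K|T|$ steps, each raising a single $k$ by one.
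It suffices to estimate the ratio $\B_x(S')/\B_x(S)$ for consecutive formulas $S,S'$.
For a conjunction, this is the ratio for the conjunct that changed.
For $S=\cond{R}{\eta}{\rho}$, it is $1$ if $\exists\rho.\eta$ fails at $x$, and otherwise it is
$$\frac{\sum_y\rho(x,y)\B_y(\eta)\B_y(R')}{\sum_y\rho(x,y)\B_y(\eta)\B_y(R)}=\mathbb E\left[\frac{\B_y(R')}{\B_y(R)}\right],\qquad y\text{ drawn along }\rho\text{ given }R\sqcap\eta.$$
Follow these draws down to the literal that changed. The ratio is the mean of a random variable equal to $1$ if the descent stops early, and to $f_{k+1}(y)/f_k(y)$ at the final bag $y$ otherwise.
This variable lies in $[1/2,1]$, and it can be computed to small relative error from an estimate of $\B_y(L)$.
Averaging polynomially many samples gives each ratio to relative error $\xi/(8K|T|)$, and their product is the required estimate.
\end{proof}

\section{Learning}

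This section presents the learner. Let $\B_i$ be $\gamma$-bounded with at most $n$ individuals, let $W$ bound the weight of the formulas to be predicted, and let $0<\varepsilon,\delta<1$.
There is a coarse tolerance and a fine tolerance,
$$\Theta=\frac1{12W^2},\qquad\theta=\frac{\varepsilon\Theta}{1000\,nW}.$$
Until the proof of Theorem~\ref{thm:main}, every estimate is assumed to have its stated accuracy.

\subsection{The hypothesis}\label{sec:hyp}

The learner keeps a binary tree whose internal nodes are questions ``is $\B_x(T)>c$?'', where $T$ is a trace.
The leaves partition $I$ into \emph{classes}.
For each class the learner holds a \emph{representative} bag, whose owner is in that class.
Write $[x]$ for the class of $x$, and $\bar x$ for its representative.
Initially there is one class, represented by $i$.

\begin{definition}
A pair $(T,x)$, where $T$ is a trace, is a \emph{split} if $\Delta(\B_x(T),\B_{\bar x}(T))>\theta$.
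A pair $(\psi,x)$, where $\psi$ is a signed formula or a trace, is a \emph{mismatch} if $\Delta(\B_x(\psi),\B_{\bar x}(\psi))>2\theta$.
\end{definition}

To \emph{test} $(T,x)$, the learner measures $T$ at $x$ and $\bar x$ to relative error $\theta/20$, obtaining numbers $p\ge q$.
If $\Delta(p,q)>0.9\theta$, as happens for every split, it \emph{refines} the tree.
In this case one true value is at least $(1-0.05\theta)p$ and the other is below $(1-0.85\theta)p$.
The learner chooses $c$ uniformly from $J=\lceil4n^2/\delta\rceil$ points spaced $\theta p/(2J)$ apart in $[(1-0.75\theta)p,(1-0.25\theta)p]$.
It replaces the leaf $[x]$ by the question $(T,c)$, with $x$ and $\bar x$ representing the two new leaves.

Classes are non-empty, so there are at most $n-1$ refinements.
Except with probability $n^2/J\le\delta/4$, no individual's value is ever within $\theta p/(6J)$ of a chosen threshold.
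Lemma~\ref{lem:measure}, with $\xi=\theta/(12J)$, then finds the class of any bag in polynomial time.

Each $\rho(x,C)$ is $0$ or at least $\gamma$.
So at any bag $x$, empirical frequencies estimate $\ell(x,A)$, $1-\ell(x,A)$ and $\rho(x,C)$, for all classes $C$, to relative error $\theta$.
Also, polynomially many draws given $\top$ provide a list of bags that includes every successor of $x$.
The learner therefore holds bags for the whole \emph{frontier} $F$, which consists of the representatives and their successors.

\begin{definition}
The \emph{hypothesis} $\Hy$ has the classes as individuals, and is pointed at $[i]$.
Each class takes the estimated dice of its representative, except for $\id$.
For $\id$, form the graph with an edge $C\to C'$ when the representative of $C$ has an $\id$-successor in $C'$.
Fix one class in each terminal strongly connected component.
Each class takes the estimated $\id$-die of the representative of some fixed class that it can reach.
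\end{definition}

The $\id$-die of a fixed class is supported on its component, and all classes of that component take the same die. So $\Hy$ is an aleatoric belief model.
For $x\in I$, write $\Hy_x$ for $\Hy_{[x]}$, and put $e(\psi,x)=\Delta(\B_x(\psi),\Hy_x(\psi))$.

For a signed formula $\varphi$, let $\Gamma(\varphi)$ consist of its signed subformulas.
For a trace $\varphi$, let $\Gamma(\varphi)$ consist of its subtraces and the signed subformulas of its conditions.

\begin{lemma}\label{lem:filtration}
Let $F\subseteq U\subseteq I$. If $\Gamma(\varphi)\times U$ contains no mismatch, then $e(\psi,x)\le4n\theta\,w(\psi)$ for all $\psi\in\Gamma(\varphi)$ and $x\in U$.
\end{lemma}
\begin{proof}
Use induction on signed formulas, and then on subtraces. Constants have no error.
For a signed atomic concept, $e(\psi,x)\le2\theta+e(\psi,\bar x)\le3\theta$.
If-then-else formulas are covered by Lemma~\ref{lem:D}(4), and conjunctions of traces by Lemma~\ref{lem:D}(1).

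In the remaining cases $\psi$ is a signed marginalisation over some role $\rho$, or is $\langle\rho,\eta\rangle T$.
Its value at an individual depends only on that individual's $\rho$-die.
Let $g$ be the representative whose $\rho$-die was taken by $[x]$. Then
$$\Delta(\B_x(\psi),\B_g(\psi))\le2n\theta.$$
Indeed, passing from $x$ to $\bar x$ costs $2\theta$, and $g=\bar x$ unless $\rho=\id$.
If $\rho=\id$, follow a path of at most $n-1$ edges from $[x]$ to $[g]$.
For an edge $C\to C'$ there is some $y\in C'\cap F$ with the same $\id$-die as the representative of $C$.
As $(\psi,y)$ is not a mismatch, the values of $\psi$ at the two representatives are within relative error $2\theta$.

The successors of $g$ lie in $F$, so for any $\chi$ Lemma~\ref{lem:D}(1,2) gives
$$\Delta(\B_g(E_\rho\chi),\Hy_x(E_\rho\chi))\le\theta+\max_{y\in F}e(\chi,y).$$
Apply this to the numerator and denominator of $\psi$, and use Lemma~\ref{lem:D}(1,3).
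If $\psi$ has first argument $\alpha$ (or $T$) and condition $\eta$, the result is
$$e(\psi,x)\le2n\theta+2\theta+4n\theta\,(w(\alpha)+2w(\eta))\le4n\theta\,w(\psi).$$
For a signed guard only the denominator is needed, giving $2n\theta+\theta+4n\theta\,w(\eta)\le4n\theta\,w(\psi)$.
\end{proof}

So an inaccurate hypothesis has a mismatch on the frontier.
The mismatch need not involve a trace, and the learner cannot yet recognise it.
The next three subsections convert it into a split.

\subsection{Auditing the hypothesis}

\begin{definition}
A \emph{moment} of a signed formula $\chi$ is a pair $(\rho,\varphi)$ such that $\chi$ has a subformula $\cond{\alpha}{\eta}{\rho}$, and either $\varphi=\eta$, or $\alpha\ne\bot$ and $\varphi=\alpha^\pm\sqcap\eta$.
An individual $x$ is \emph{inconsistent} on $(\rho,\varphi)$ if
$$\Delta\Bigl(\sum_y\rho(x,y)\Hy_y(\varphi),\ \Hy_x(E_\rho\varphi)\Bigr)>\Theta.$$
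It is \emph{faulty} for $\chi$ if it is inconsistent on a moment of $\chi$, or $e(A^\sigma,x)>\Theta$ for some atomic concept $A$ and sign $\sigma$.
\end{definition}

Faults can be recognised.
To \emph{inspect} a bag $x$, the learner tests every pair $(A^\sigma,x)$, and estimates each $\rho(x,C)$ by a number $\mu_\rho(C)$, to relative error $\theta$.
It \emph{certifies} $(x,\rho,\varphi)$, for a moment $(\rho,\varphi)$, if
\begin{equation}\label{eq:cert}
\Delta\Bigl(\sum_C\mu_\rho(C)\Hy_C(\varphi),\ \Hy_x(E_\rho\varphi)\Bigr)>\tfrac34\Theta.
\end{equation}
Since $\Theta-\theta>\frac34\Theta>\theta$, inspecting a faulty bag either refines the tree or yields a certificate.

Faults are found by a branching walk. It has a direction, $\uparrow$ when looking for an underestimate and $\downarrow$ when looking for an overestimate. Put
$$D^\uparrow(\chi,x)=D(\B_x(\chi),\Hy_x(\chi)),\qquad D^\downarrow(\chi,x)=D(\Hy_x(\chi),\B_x(\chi)).$$

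\begin{definition}
A \emph{step} from $x$ for $(\rho,\varphi)$ draws a bag $y$ in proportion to $\rho(x,y)\B_y(\varphi)$ in direction $\uparrow$, and in proportion to $\rho(x,y)\Hy_y(\varphi)$ in direction $\downarrow$.
It then audits at $y$, in the same direction, $\eta^+$ if $\varphi=\eta$, and both $\alpha^\sigma$ and $\eta^+$ if $\varphi=\alpha^\sigma\sqcap\eta$.
If all the proportions are zero it does nothing.

The \emph{audit} of $\chi$ at $x$ in direction $d$ visits $x$, and continues as follows.
\begin{itemize}
\item For a signed constant or atomic concept, it stops.
\item For $\ite{\alpha}{\beta}{\beta'}^\sigma$, it audits $\beta^\sigma$, $\beta'^\sigma$ and $\alpha^\tau$ at $x$ in direction $d$. Here $\tau$ is $+$ if $\Hy_x(\beta^\sigma)\ge\Hy_x(\beta'^\sigma)$, and $-$ otherwise.
\item For $\cond{\bot}{\eta}{\rho}^\sigma$, it takes a step for $(\rho,\eta)$, in direction $d$ if $\sigma=-$ and in the opposite direction if $\sigma=+$.
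\item For any other $\cond{\alpha}{\eta}{\rho}^\sigma$, it takes a step for $(\rho,\alpha^\sigma\sqcap\eta)$ in direction $d$, and a step for $(\rho,\eta)$ in the opposite direction.
\end{itemize}
\end{definition}

An audit makes at most $w(\chi)$ visits. A step in direction $\uparrow$ is a draw given $\varphi$.
For direction $\downarrow$, let $m$ be the largest $\Hy_C(\varphi)$ with $\rho(x,C)>0$.
If $m>0$, the learner draws $y$ given $\top$ and keeps it with probability $\Hy_y(\varphi)/m$. Each attempt succeeds with probability at least $\gamma$.

\begin{lemma}\label{lem:audit}
If $w(\chi)\le W$ and $e(\chi,x)>2W\Theta$, then in one of the two directions the audit of $\chi$ at $x$ visits an individual that is faulty for $\chi$ with probability at least $\Theta$.
\end{lemma}
\begin{proof}
For a signed subformula $\psi$ of $\chi$, let $N^d(\psi,z)$ be the expected number of visits to individuals faulty for $\chi$ in the audit of $\psi$ at $z$ in direction $d$. The claim is that
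$$D^d(\psi,z)\le\Theta\,w(\psi)+N^d(\psi,z).$$
If $z$ is faulty, the right side is at least $1$. Suppose it is not, and use induction on $\psi$.
The claim is immediate for constants and atomic concepts, and follows from Lemma~\ref{lem:D}(4) for if-then-else.
For a moment $(\rho,\varphi)$, pass through the number $\sum_y\rho(z,y)\Hy_y(\varphi)$, which is within relative error $\Theta$ of $\Hy_z(E_\rho\varphi)$.
Lemma~\ref{lem:D}(1,2) gives
$$D^d(E_\rho\varphi,z)\le\Theta+\mathbb E\bigl[D^d(\varphi,y)\bigr],$$
where $y$ is drawn as in a step in direction $d$, and the expectation is $0$ if the step does nothing.
Further, $D^d(\alpha^\sigma\sqcap\eta,y)\le D^d(\alpha^\sigma,y)+D^d(\eta^+,y)$.
For a marginalisation, Lemma~\ref{lem:D}(3) bounds $D^d(\psi,z)$ by the sum of these terms over exactly the one or two steps that the audit takes.
Each step costs $\Theta$, which is covered by the summand $2$ in the weight. This proves the claim.

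In one direction $D^d(\chi,x)>2W\Theta$, so $N^d(\chi,x)>W\Theta$. There are at most $W$ visits, so the probability of at least one faulty visit exceeds $\Theta$.
\end{proof}

\subsection{From a mismatch to a certificate}

The \emph{guided sampler} is the sampler of Definition~\ref{def:sampler}, run on real bags, except that the choice between the summands of (\ref{eq:ite}) uses the values $\Hy_x$ in place of $\B_x$.
It gives up if a choice or a draw is undefined. The learner can run this sampler.

A \emph{search} on $(\psi,x)$ runs the guided sampler for $\psi$ at $x$ and at $\bar x$, and tests $(T,x)$ for each trace $T$ returned.
From every bag the samplers used, it then audits every signed subformula of $\psi$ in both directions.
Finally it inspects every bag visited, for the moments of $\psi$.

\begin{lemma}\label{lem:search}
If $(\psi,x)$ is a mismatch, where $\psi$ is a signed formula of weight at most $W$, then with probability at least $\theta\Theta/2$ a search refines the tree or certifies a moment of $\psi$.
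\end{lemma}
\begin{proof}
Call $y$ \emph{poorly predicted} if $e(\chi,y)>2W\Theta$ for some signed subformula $\chi$ of $\psi$.
Consider the exact and guided samplers at whichever of $x,\bar x$ gives $\psi$ the larger value.
For the analysis, halt each as soon as it holds a poorly predicted bag.
Call a run \emph{useful} if it is halted, or returns a trace $T$ such that $(T,x)$ is a split.
By (\ref{eq:sum}) and Lemma~\ref{lem:sep}, the exact sampler is useful with probability at least $\theta$.

The two samplers make their draws with the same probabilities, and differ only in their choices of summand.
At $y$, the exact probability of a choice has the form $\B_y(\chi_1)\B_y(\chi_2)/\B_y(\chi)$.
If $y$ is not poorly predicted, the guided probability is at least $(1-2W\Theta)^3$ times this.
A run makes at most $W$ choices, and $(1-2W\Theta)^{3W}\ge1-6W^2\Theta=1/2$.
So every run, up to the time it ends or is halted, is at least half as likely for the guided sampler as for the exact one.

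The guided sampler is therefore useful with probability at least $\theta/2$.
If it returns a split, the tree is refined.
If it meets a poorly predicted bag, Lemma~\ref{lem:audit} shows that the audits visit a faulty bag with probability at least $\Theta$, and that bag is inspected.
\end{proof}

The guidance in this lemma need only be right to within $2W\Theta$, although the mismatch it resolves may be as small as $2\theta$. This is why the tolerances do not shrink during the descent that follows.

\subsection{From a certificate to a shallower mismatch}

\begin{lemma}\label{lem:descent}
Suppose $(x,\rho,\varphi)$ is certified, where $(\rho,\varphi)$ is a moment of a formula of weight at most $W$. Let $U$ consist of $F$, $x$ and the successors of $x$.
With high probability and in polynomial time, the learner can find $T\in\Tr(\varphi^+)$ such that $T^*=\langle\rho,\top\rangle T$ has weight at most $13W$ and $\Gamma(T^*)\times U$ contains a mismatch.
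\end{lemma}
\begin{proof}
Let $\mu=\mu_\rho$ be the estimate in (\ref{eq:cert}), and let $\nu$ be the $\rho$-die of $[x]$ in $\Hy$.
Write $\mu(\chi)=\sum_C\mu(C)\Hy_C(\chi)$, and similarly for $\nu$. Then $\Delta(\mu(\varphi),\nu(\varphi))>\Theta/2$.
Suppose $\mu(\varphi)$ is the larger; the other case is symmetric.

The hypothesis is known, so the learner can run the exact sampler inside it.
It chooses $C$ in proportion to $\mu(C)\Hy_C(\varphi)$ and samples a trace of $\varphi^+$ at $C$, which gives $T$ with probability $\mu(T)/\mu(\varphi)$.
By Lemma~\ref{lem:sep}, $\Delta(\mu(T),\nu(T))>\Theta/4$ with probability at least $\Theta/4$.
The learner repeats until it finds $T$ with $\Delta(\mu(T),\nu(T))>\Theta/5$.
Since $w(\varphi)\le W+2$ and $W\ge3$, the weight of $T^*$ is at most $12+5(W+2)\le13W$.

Suppose there were no mismatch in $\Gamma(T^*)\times U$. Consider the four numbers
$$\mu(T),\qquad\sum_y\rho(x,y)\Hy_y(T),\qquad\sum_y\rho(x,y)\B_y(T)=\B_x(T^*),\qquad\Hy_x(T^*)=\nu(T).$$
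The first two are within relative error $\theta$. By Lemma~\ref{lem:filtration}, each later consecutive pair is within $52nW\theta$.
Hence $\Delta(\mu(T),\nu(T))\le105nW\theta<\Theta/6$, a contradiction.
\end{proof}

\subsection{The learning algorithm}

The learner \emph{processes} a formula $\alpha$ as follows. Whenever the tree is refined, it rebuilds $\Hy$ and starts again on $\alpha$.
\begin{enumerate}
\item Let $\Sigma$ be the set of signed subformulas of $\alpha$, and let $U=F$.
\item For each $\psi\in\Sigma$ and each bag $x$ in a list covering $U$, run $\lceil2k/(\theta\Theta)\rceil$ searches on $(\psi,x)$, where $k$ is a confidence parameter. If nothing is certified, stop.
\item Take one certificate, and obtain $T^*$ and a new set $U$ from Lemma~\ref{lem:descent}. Test $(S,x)$ for every subtrace $S$ of $T^*$ and every bag $x$ in a list covering $U$.
\item Let $\Sigma$ be the set of signed subformulas of the conditions of $T^*$, and return to step 2.
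\end{enumerate}
Lemmas~\ref{lem:filtration}, \ref{lem:search} and \ref{lem:descent} now combine to give the main result.

\begin{theorem}\label{thm:main}
There is a randomised algorithm with the following property.
It is given $n$, $W$, $M$, $\gamma$, $\varepsilon$, $\delta$ and a finite signature with a fair coin, and may make observations of an unknown $\gamma$-bounded model $\B_i$ with at most $n$ individuals.
It receives up to $M$ formulas of weight at most $W$, each of which may depend on its earlier outputs.
With probability at least $1-\delta$:
\begin{enumerate}
\item it maintains a pointed aleatoric belief model with at most $n$ individuals, and changes this model at most $n-1$ times;
\item when it finishes processing a formula, its model is $\varepsilon$-accurate on that formula;
\item its total time, including the lengths of all observations, is polynomial in $n$, $W$, $M$, $1/\gamma$, $1/\varepsilon$, $1/\delta$ and the size of the signature.
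\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bags} it suffices to analyse the algorithm with bags. The hypothesis changes only at refinements, which gives (1).

Suppose $\Hy$ is not $\varepsilon$-accurate on $\alpha$ at step 1.
As $4nW\theta\le\varepsilon$, Lemma~\ref{lem:filtration} gives a mismatch in $\Sigma\times U$.
Whenever there is such a mismatch, Lemma~\ref{lem:search} shows that step 2 refines the tree or finds a certificate, except with probability $e^{-k}$.
After a certificate, Lemma~\ref{lem:descent} gives a mismatch in $\Gamma(T^*)\times U$.
If it involves a subtrace then it is a split, and step 3 refines the tree. Otherwise it lies in the new $\Sigma\times U$.
So the algorithm does not stop while $\Hy$ is inaccurate, which gives (2).

Apart from signed copies of $\top$, the members of $\Sigma$ are always signed subformulas of $\alpha$. Their weights are thus at most $W$, as the lemmas require.
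If $(\rho,\varphi)$ is a moment of $\psi\in\Sigma$, then $\psi$ has positive depth and every condition of $T^*$ has smaller depth than $\psi$.
The greatest depth in $\Sigma$ therefore falls on each return to step 2, and there are at most $W$ returns between refinements.
Every trace measured has length at most $13W$, and is built from parts of a received formula alone. In particular, the questions in the tree do not grow from one refinement to the next.
So polynomially many operations are performed, each in polynomial time.

Values in $\Hy$ are computed from (\ref{eq:ite}) and (\ref{eq:marg}) in floating point, with polynomially many bits.
No subtraction is needed, so zeros are exact and, by Lemma~\ref{lem:D}, relative errors are exponentially small.
They change the probabilities of random choices by exponentially small amounts, and are absorbed by the slack around the thresholds $\frac34\Theta$ and $\Theta/5$.
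They can alter the sign $\tau$ in an audit only when the two values compared are within relative error $\Theta$.
In that case the numbers $f'$ and $\hat f$ in the proof of Lemma~\ref{lem:D}(4) are within relative error $\Theta$. The claim in Lemma~\ref{lem:audit} has a spare $\Theta$ at each if-then-else node, so it still holds. This gives (3).

The random thresholds fail with probability at most $\delta/4$.
Every other failure, of an estimate, a list of successors or a bounded number of repeated trials, can be given probability at most $e^{-k}$ at a cost polynomial in $k$.
There are polynomially many such events, so a polynomial $k$ brings the total, including the effect of rounding, below $\delta$.
\end{proof}

\begin{corollary}\label{cor:learn}
Under the assumptions of Theorem~\ref{thm:main}, each of the following is achieved with probability at least $1-\delta$, by a model with at most $n$ individuals, in time polynomial in $n$, $W$, $1/\gamma$, $1/\varepsilon$, $1/\delta$ and the size of the signature.
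\begin{enumerate}
\item If a teacher supplies a formula of weight at most $W$ on which the hypothesis is not $\varepsilon$-accurate, whenever there is one, then after at most $n-1$ such counterexamples the hypothesis is $\varepsilon$-accurate on all formulas of weight at most $W$.
\item Given independent unlabelled examples from any distribution on formulas of weight at most $W$, the learner outputs a model that is $\varepsilon$-accurate on a fresh example with probability at least $1-\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), take $M=n$; every counterexample forces a change.
For (2), run the algorithm with confidence parameter $\delta/2$, and stop when $m=\lceil\varepsilon^{-1}\ln(2n/\delta)\rceil$ consecutive examples cause no change. This takes at most $nm$ examples.
A hypothesis that is inaccurate with probability above $\varepsilon$ is accurate on $m$ fresh examples with probability at most $\delta/(2n)$, and there are at most $n$ hypotheses.
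\end{proof}

\section{Limits of learning}

This section examines what happens when the assumptions of Corollary~\ref{cor:learn} are changed.

Some source of target formulas is necessary, by the familiar combination lock argument.
With two deterministic roles $\rho_0,\rho_1$, a model with $k+2$ individuals can make $A$ hold only at the end of one secret word in $\{0,1\}^k$.
An observation of length $s$ consults $A$ at no more than $s$ words, so finding the secret with constant probability takes observations of total length $\Omega(2^k)$.

\subsection{Dice with very unlikely faces}

Probabilities of order $\gamma$ can be written with about $\log(1/\gamma)$ bits, so one might hope for a learner polynomial in that quantity.
Assume that polynomial-size circuits cannot invert RSA with non-negligible probability. Two published consequences are used.
\begin{itemize}
\item Deterministic finite automata, on inputs of a given length, cannot be learnt probably approximately correctly in polynomial time from random labelled examples, even with arbitrary polynomial-time hypotheses \cite{kv}.
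\item There is a signature scheme for which no polynomial-size circuit, given the public key and signatures of messages of its choice, can sign a new message with non-negligible probability \cite{rompel}.
\end{itemize}
The use of signatures to neutralise queries is due to Angluin and Kharitonov \cite{ak}. The additional task here is to neutralise every \ADL\ observation.

\begin{theorem}\label{thm:hard}
Under this assumption, no algorithm achieves Corollary~\ref{cor:learn}(2) in time polynomial in $n$, $W$, $\log(1/\gamma)$, $1/\varepsilon$ and $1/\delta$.
This holds for a fixed signature, and even if the output may be any polynomial-time predictor and need only have additive error $1/4$.
\end{theorem}
\begin{proof}
Such an algorithm will be used to learn an automaton $\mathcal D$ on words $u\in\{0,1\}^k$.
Let the security parameter $K$ exceed $k$, the size of $\mathcal D$, $1/\varepsilon$ and $1/\delta$. Generate signature keys, and put $t=2^{-K}$.

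Call a binary word \emph{valid} if it consists of some $u\in\{0,1\}^k$, a signature of $u$, and the values of all gates in the accepting computation of the verification circuit.
Validity is a constraint on length together with polynomially many constraints on at most three positions each.
So there are polynomially many automata $\mathcal D_1,\dots,\mathcal D_m$, of polynomial size and computable from the public key, that between them accept exactly the invalid words.
Let $\mathcal D_0$ accept the words whose first $k$ letters form a word accepted by $\mathcal D$.

The model consists of the states of $\mathcal D_0,\dots,\mathcal D_m$ and three individuals $i,r,g$.
The role $\id$ fixes every individual.
The roles $\rho_0,\rho_1$ follow the transitions of the automata, and fix $r$ and $g$.
From $i$, both lead to $r$ with probability $1/2$, to $g$ with probability $t^{11}/2$, and otherwise to a uniformly chosen initial state.
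A concept $P$ is $0$ at $i$ and $r$, and $1$ elsewhere. A concept $A$ has the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$i$&$g$&accepting in $\mathcal D_j$, $j\ge1$&accepting in $\mathcal D_0$&$r$&rejecting\\\hline
$0$&$t$&$t^7$&$t^8$&$t^9$&$t^{10}$\\\hline
\end{tabular}
\end{center}
The model has polynomial size, and $\log(1/\gamma)=O(K)$.
For a valid word $v=v_1\cdots v_N$ beginning with $u$, let
$$\alpha_v=\cond{P}{E_{\rho_{v_1}}\cdots E_{\rho_{v_N}}A}{\rho_0}.$$
This has weight $O(N)$. The individual $r$ contributes $t^9/2$ to its denominator.
The others contribute $\Omega(t^8/m)$ if $\mathcal D$ accepts $u$, and at most $t^{10}$ otherwise.
So $\B_i(\alpha_v)$ is within $O(mt)$ of the label of $u$.

The reduction signs each random example $u$ and gives the learner the corresponding $\alpha_v$.
It answers observations from a model $\B'$ in which $\mathcal D_0$ is replaced by an automaton accepting just the words that begin with a positive example already seen.

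Consider an observation of polynomial length $s$.
Each occurrence of $A$ in it \emph{mentions} one word, namely the sequence of roles $\rho_0,\rho_1$ above that occurrence, with the first omitted.
Suppose every valid word mentioned begins with an example already signed.
It will be shown that the values in $\B_i$ and $\B'_i$ are within relative error $O(s^2t)$.

At $g$ and at the states of the automata, roles are deterministic, $P$ is $1$, and $A$ lies strictly between $0$ and $1$.
There a subformula $\beta$ reduces to a formula without marginalisation, over the fair coin and a coin $A_v$ for each word $v$, and the reduct depends only on $\beta$.
Indeed, inductively, a marginalisation reduces to its first argument, with the words shifted, if the reduct of its condition has a winning play. Otherwise it reduces to $\top$.

For $b\in\{0,1\}$, expand $\B_i(E_{\rho_b}\beta)$ as the contribution of $r$, which is the same in $\B'$, plus a sum over the winning plays of the reduct.
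The coins $A_v$ that land tails in a play contribute a factor $1-O(st)$. Apart from this factor, there are three cases.
\begin{itemize}
\item If no $A_v$ lands heads, or there is exactly one such toss and its word is valid, the play contributes equally in the two models.
\item If there is exactly one such toss and its word is invalid, either version of $\mathcal D_0$ contributes at most $t$ times as much as some $\mathcal D_j$.
\item If there are $d\ge2$ such tosses, either version of $\mathcal D_0$ contributes at most $t^{8d}/t^{11+d}\le t^3$ times as much as $g$.
\end{itemize}
So the numerator and denominator of every signed marginalisation over $\rho_b$ evaluated at $i$ agree in the two models to relative error $O(st)$.
By Lemma~\ref{lem:D} so do the quotients, and these errors add through if-then-else.
At $i$, a formula $\cond{\alpha}{\eta}{\id}$ equals $\alpha$ or $\top$ according to whether $\eta$ has positive value. The alternative is the same in both models, because the relative error in $\eta$ is below $1$.
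This proves the bound $O(s^2t)$.

When the learner runs on $\B_i$, an observation that mentions a valid word with an unsigned prefix exhibits a forgery.
This has negligible probability, since a circuit with $\mathcal D$ and the examples built in could simulate the run from the public key and a signing oracle.
The learner's output in the reduction is therefore negligibly far, in distribution, from its output on $\B_i$.
To classify a new $u$, sign it and round the prediction for $\alpha_v$. This learns $\mathcal D$ in polynomial time, a contradiction.
\end{proof}

\subsection{Observations with shared subformulas}

A knowledge base may name a formula and use the name many times.
Suppose observations can be written in this way, with non-circular definitions, and are charged by the number of distinct subformulas.
A short observation can then repeat a game exponentially often, and much more can be learnt.

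\begin{theorem}\label{thm:exact}
Suppose $\B_i$ has at most $n$ individuals and a fair coin, and that the probabilities on each die have a common denominator at most $Q$, where $n$ and $Q\ge2$ are given.
Using observations with shared subformulas, and no examples, one can compute with probability at least $1-\delta$ a pointed belief model that agrees exactly with $\B_i$ on every formula.
The time is polynomial in $n$, $\log Q$, $\log(1/\delta)$ and the size of the signature.
\end{theorem}
\begin{proof}
Let $L$ be least with $2^L\ge4Q^2$, and put $\zeta=2^{-L}/(2Q)$.
Say that a formula \emph{decides} $S\subseteq I$ if its value is everywhere within $\zeta$ of the indicator of $S$.

The majority of three plays, $\ite{\varphi}{\varphi\sqcup\varphi}{\varphi\sqcap\varphi}$, adds a constant number of subformulas and maps a value $p$ to $3p^2-2p^3$.
This multiplies the distance from $1/2$ by at least $11/8$ while that distance is at most $1/4$. Afterwards it takes a distance $d$ from $\{0,1\}$ to at most $3d^2$.
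In particular, a Boolean operation on decided sets can be decided at constant extra cost.

Suppose the value of $\varphi$ at each $x$ is within $\zeta$ of a fraction $p_x$ with denominator at most $Q$.
Let $c\in(0,1)$ be an odd multiple of $2^{-L}$, so that $|p_x-c|\ge2\zeta$, and let $\kappa$ be a formula of value $c$ built from $L$ coins.
Then $\ite{\coin}{\varphi}{\lnot\kappa}$ is at least $\zeta/2$ from $1/2$, on the side given by the sign of $p_x-c$.
Taking majorities $O(L)$ times decides $\{x:p_x>c\}$.
This applies to $p_x=\ell(x,A)$. It also applies to $p_x=\rho(x,S)$, with $\varphi=E_\rho\chi$, whenever $\chi$ decides $S$.

Using $c=2^{-L}$ for $n$ rounds, one decides the set of individuals from which a decided set $S$ can be reached.
Repeated observation of this formula shows whether $S$ contains an individual reachable from $i$.

Now keep a partition of the reachable individuals into decided classes, starting with one class.
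For each class, and each quantity $\ell(x,A)$ or $\rho(x,C)$ with $C$ a class, binary search on $c$ locates the least and greatest values on that class in intervals of length at most $2^{1-L}<1/Q^2$.
Continued fractions recover them exactly. If they differ, divide the class by a threshold between them.
There are at most $n-1$ divisions, and each adds polynomially many subformulas.

At the end all these quantities are constant on classes and known, so they define a quotient model.
If $\id(C,C')>0$ there, some $x\in C$ and $y\in C'$ have $\id(x,y)>0$, so $C$ and $C'$ have the same $\id$-die.
The quotient is thus a belief model, and induction on formulas shows that it preserves all values.
\end{proof}

\section{Related work}

The logic \ADL\ and its learning rules are due to French and Smoker \cite{adl}, building on the modal aleatoric calculus \cite{mac}. The Tyche library \cite{tyche} provides an implementation.
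The question of efficient learning from queries has been studied for classical description logic ontologies by Konev, Lutz, Ozaki and Wolter \cite{klow}.

The outer loop of the learner follows Angluin \cite{angluin}, with the classification tree of Kearns and Vazirani \cite{kvbook}, and Lemma~\ref{lem:filtration} is a quantitative form of filtration \cite{modal}.
Weighted automata over words and trees can be learnt when queries return exact values \cite{beimel,mw}.
Those methods are linear, whereas marginalisation divides, and an observation here returns only one random bit.

Hidden Markov models are as hard to learn from samples as noisy parities \cite{mr}.
Kakade, Krishnamurthy, Mahajan and Zhang \cite{kkmz} introduced conditional queries to avoid this.
The closest result to Theorem~\ref{thm:main} is that of Liu and Moitra \cite{lm}, who use such queries to learn every low-rank distribution on sequences in total variation distance. Their output is a sampler, and need not be a hidden Markov model.
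Theorem~\ref{thm:main} gives relative error, covers branching and nested conditions, and returns a model of the same kind and no greater size.
It uses stronger queries and needs the bound $\gamma$, so neither result contains the other.
Some extra power in the queries is essential.
The concepts $\exists\rho_1.\cdots\exists\rho_k.A$ describe acceptance by a nondeterministic automaton, which cannot be predicted from membership queries under standard cryptographic assumptions \cite{ak}.

Experiments that copy a hidden state go back to Larsen and Skou \cite{ls}.
Azarmehr, Behnezhad, Ghafari and Sudan \cite{rewind} study the cost of identifying a state of a known chain by rewinding it.
Guo et al.\ \cite{guo} learn partially observable decision processes from repeated emissions of a hidden state, assuming that different states have separated emission distributions.

Lemma~\ref{lem:measure} uses the product of ratios of Jerrum, Valiant and Vazirani \cite{jvv}, with a gradual hardening of constraints as in \cite{jsv}, where coarse estimates also guide a sampler that yields finer ones.
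The audit is a multiplicative, branching analogue of the decomposition of error into Bellman errors \cite{jiang}.
The amplification in Theorem~\ref{thm:exact} is von Neumann's \cite{vn}.

\section{Conclusion}

This paper has shown that chosen observations of complex formulas, with a fair coin and examples of the queries of interest, suffice to learn a finite $\gamma$-bounded belief model to relative error.
The time is polynomial in the number of individuals, $1/\gamma$ and the weight of the queries.
Marginalisation is the reason that relative error is needed, and it is also the tool that makes relative error attainable.

Under the RSA assumption, the dependence on $1/\gamma$ cannot be made polylogarithmic for observations without sharing.
The dependence on weight has not been shown to be necessary.
Weight can be exponential in length when conditions are nested deeply, and it remains open whether such formulas can be learnt, without sharing, in time polynomial in their length.

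\end{document}
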